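# A SHORT PROOF OF THE SLATER CONSTRAINT QUALIFICATION FOR REFORMULATED SECOND ORDER DOMINANCE CONSTRAINTS WITH FINITELY MANY SCENARIOS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Xu, Meskarian and Wang showed that a second order stochastic dominance constraint with finitely many scenarios is equivalent to a system of cuts indexed by nonempty events. They also showed that this system satisfies the Slater constraint qualification if some decision dominates the benchmark in first order and has a strictly better worst outcome. We derive both statements from one integral formula for the slack of a cut. The proof cites no earlier result and treats all constraints at once. It also gives a sharp Slater margin: the smallest scenario probability times the gap between the two worst outcomes. For convex programs with a Slater point and a finite optimal value, a classical convexity argument then gives exact penalization with the $L_1$-norm and the $L_\infty$-norm, with an explicit penalty parameter.

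**Key words.** stochastic dominance, Slater constraint qualification, cutting-plane representation, exact penalization

**AMS subject classifications.** 90C15, 90C25, 60E15

## 1. Introduction.

Stochastic dominance compares random outcomes through their distribution functions. An outcome $Z$ dominates a benchmark $Y$ in first order, written $Z\succeq_1Y$, if $P(Z\le t)\le P(Y\le t)$ for all $t$. It dominates in second order, written $Z\succeq_2Y$, if this inequality holds after integration over every half-line $(-\infty,\eta]$, that is, if

$$\mathbb E[(\eta-Z)_+]\le \mathbb E[(\eta-Y)_+],\quad\forall\eta\in\mathbb R, \tag{1.1}$$

where $(u)_+:=\max\{u,0\}$.

Optimization under such constraints began with Dentcheva and Ruszczyński [1]. We consider their model

$$\begin{array}{ll}\min\limits_x & f(x):=\mathbb E[F(x,\xi)]\\ \text{s.t.} & G(x,\xi)\succeq_2Y(\xi),\\ & x\in\mathcal X,\end{array}\tag{1.2}$$

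where $\mathcal X\subseteq\mathbb R^n$, the functions $F,G,Y$ are real valued, and $\xi$ has finite support $\Xi=\{\xi^1,\dots,\xi^N\}$ with $p_i:=P(\xi=\xi^i)>0$.

In this setting it is enough to impose (1.1) at the values of the benchmark [1, Proposition 3.2]. The positive parts can be replaced by cuts indexed by events, a device of Klein Haneveld and van der Vlerk [4] that was applied to dominance constraints by Rudolf and Ruszczyński [7] and by Fábián, Mitra and Roman [3]. The resulting systems fail the Slater constraint qualification (SCQ).

Sun, Xu, Meskarian and Wang [8] found that omitting the empty event can restore the SCQ. This is their main theorem [8, Theorem 2.1], and their exact penalty schemes are built on it. Their proof of equivalence relies on [1, Proposition 3.2] and on identities for nested maxima. Their proof of strict feasibility orders the benchmark values and treats the smallest one separately. For the other values it returns to positive parts and splits an integral at an auxiliary point. We know of no other proof of the whole theorem.

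This paper contributes the following.

- We prove [8, Theorem 2.1] in full by writing the slack of a single cut as an integral. The integrand is smallest when $\eta$ is a suitable benchmark value, which gives the equivalence. It is nonnegative under first order dominance and positive between the two worst outcomes, which gives the SCQ. No appeal to [1, Proposition 3.2] and no distinction between constraints is needed.
- The same argument gives a sharp Slater margin. For convex problems with finite optimal value, this margin makes the penalty parameter in [8, Theorems 3.1 and 3.2] explicit.

The ingredients are classical. Integrating over level sets and using $P(A\cap B)\le\min\{P(A),P(B)\}$ is the standard proof of the Hardy–Littlewood rearrangement inequality. That the critical value of $\eta$ is a quantile is an instance of the conjugacy between shortfall and Lorenz functions of Ogryczak and Ruszczyński [5]. The inverse cutting plane formulation of Dentcheva and Ruszczyński [2] uses Lorenz functions in a closely related way. The convexity argument for exact penalization goes back to Zangwill [9]; see also Robinson [6]. We prove everything that we use.

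Section 2 proves the main theorem and section 3 deduces exact penalization. The algorithms of [8] are not discussed.

We write $Y_j:=Y(\xi^j)$, $\underline y:=\min_jY_j$ and $\underline p:=\min_ip_i$. The family of nonempty subsets of $\{1,\dots,N\}$ is denoted by $\mathcal N$. A set $\mathcal J\in\mathcal N$ is identified with the event that $\xi=\xi^i$ for some $i\in\mathcal J$, so $P(\mathcal J)=\sum_{i\in\mathcal J}p_i\ge\underline p$.

## 2. Slater constraint qualification.

A finite system of inequalities satisfies the SCQ if all of them hold strictly at some point of $\mathcal X$. Let $\gamma_j:=\mathbb E[(Y_j-Y(\xi))_+]$. The usual finite form of (1.2) is

$$\min_{x\in\mathcal X}f(x)\quad\text{s.t.}\quad c_j(x):=\sum_{i=1}^Np_i\big(Y_j-G(x,\xi^i)\big)_+-\gamma_j\le0,\quad j=1,\dots,N. \tag{2.1}$$

It never satisfies the SCQ, because $\gamma_j=0$ when $Y_j=\underline y$. The reformulation in [8] is

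$$\min_{x\in\mathcal X}f(x)\quad\text{s.t.}\quad \psi_j(x):=\max_{\mathcal J\in\mathcal N}\sum_{i\in\mathcal J}p_i\big(Y_j-G(x,\xi^i)\big)-\gamma_j\le0,\quad j=1,\dots,N. \tag{2.2}$$

For a fixed $x$, abbreviate $G(x,\xi)$ to $G$ and $Y(\xi)$ to $Y$. Define the slack of the cut with event $\mathcal J\in\mathcal N$ and level $\eta\in\mathbb R$ by

$$s_{\mathcal J}(\eta):=\mathbb E[(\eta-Y)_+]-\sum_{i\in\mathcal J}p_i\big(\eta-G(x,\xi^i)\big).$$

Thus $\psi_j(x)=-\min_{\mathcal J\in\mathcal N}s_{\mathcal J}(Y_j)$.

LEMMA 2.1. *For every $\mathcal J\in\mathcal N$ and $\eta\in\mathbb R$,*

$$s_{\mathcal J}(\eta)=\int_{\mathbb R}\Big(a_\eta(t)-P\big(\mathcal J\cap\{G\le t\}\big)\Big)dt,\qquad a_\eta(t):=\begin{cases}P(Y\le t),&t<\eta,\\ P(\mathcal J),&t\ge\eta.\end{cases}\tag{2.3}$$

*Proof.* We have

$$(\eta-Y_i)_+=\int_{-\infty}^{\eta}\mathbf 1_{\{Y_i\le t\}}\,dt,\qquad G(x,\xi^i)-\eta=\int_{\mathbb R}\big(\mathbf 1_{\{\eta\le t\}}-\mathbf 1_{\{G(x,\xi^i)\le t\}}\big)dt.$$

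Multiply both by $p_i$, sum the first over all $i$ and the second over $i\in\mathcal J$, and add. □

The next theorem is [8, Theorem 2.1], with the bound (2.4) added. It needs neither convexity nor continuity.

THEOREM 2.1. *In the finite setting of problem (1.2):*

*(i) $G(x,\xi)\succeq_2Y(\xi)$ if and only if $\psi_j(x)\le0$ for $j=1,\dots,N$;*

*(ii) problems (2.1) and (2.2) have the same feasible set, and hence are equivalent;*

*(iii) if $x_0\in\mathcal X$ satisfies $G(x_0,\xi)\succeq_1Y(\xi)$ and $m:=\min_iG(x_0,\xi^i)>\underline y$, then (2.2) satisfies the SCQ, and in fact*

$$\psi_j(x_0)\le-\underline p\,(m-\underline y)<0,\quad j=1,\dots,N. \tag{2.4}$$

*Proof.* Parts (i) and (ii). The largest subsum of finitely many numbers is the sum of their positive parts, obtained by keeping the positive terms. The empty subsum is $0$, which never exceeds $\mathbb E[(\eta-Y)_+]$. So for each $\eta$,

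$$\mathbb E[(\eta-G)_+]\le\mathbb E[(\eta-Y)_+]\iff s_{\mathcal J}(\eta)\ge0\ \text{ for all }\mathcal J\in\mathcal N. \tag{2.5}$$

Taking $\eta=Y_j$ gives (ii).

By (2.5), part (i) follows if each $s_{\mathcal J}$ attains its minimum over $\mathbb R$ at one of the $Y_j$. Let $\eta^*$ be the smallest $Y_j$ with $P(Y\le Y_j)\ge P(\mathcal J)$. Then $P(Y\le t)<P(\mathcal J)$ exactly when $t<\eta^*$, so

$$a_{\eta^*}(t)=\min\{P(Y\le t),P(\mathcal J)\}\le a_\eta(t)\quad\text{for all }t\text{ and }\eta.$$

By (2.3), $s_{\mathcal J}(\eta^*)\le s_{\mathcal J}(\eta)$ for all $\eta$.

Part (iii). Take $x=x_0$. The probability $P(\mathcal J\cap\{G\le t\})$ is at most $P(\mathcal J)$, and it is also at most $P(G\le t)\le P(Y\le t)$. So the integrand in (2.3) is nonnegative. For $\underline y\le t<m$ this probability is zero, while both possible values of $a_\eta(t)$ are at least $\underline p$. Hence $s_{\mathcal J}(\eta)\ge\underline p\,(m-\underline y)$ for all $\mathcal J\in\mathcal N$ and all $\eta$, which gives (2.4). □

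The condition $m>\underline y$ holds at every Slater point of (2.2). Indeed, if $G(x_0,\xi^i)\le\underline y$, then $s_{\{i\}}(\underline y)\le0$. Example 3.1 below shows that the bound (2.4) can be attained.

## 3. Exact penalization schemes.

Let $c:=(c_1,\dots,c_N)$ and $\psi:=(\psi_1,\dots,\psi_N)$, with positive parts taken componentwise. For $q\in\{1,\infty\}$, the $L_q$-norm penalizations of (2.1) and (2.2) are

$$\min_{x\in\mathcal X}\ f(x)+\rho\,\|(c(x))_+\|_q \tag{3.1}$$

and

$$\min_{x\in\mathcal X}\ f(x)+\rho\,\|(\psi(x))_+\|_q. \tag{3.2}$$

In [8] their exactness is obtained from Robinson's error bound and Clarke's exact penalty theorem. The classical argument of moving toward a Slater point [9, 6] gives it directly for both norms. We use the standing convexity hypotheses of [8].

ASSUMPTION 3.1. *The set $\mathcal X$ is convex, each $F(\cdot,\xi^i)$ is convex, and each $G(\cdot,\xi^i)$ is concave.*

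THEOREM 3.1. *Suppose that (a) Assumption 3.1 holds; (b) there are $x_0\in\mathcal X$ and $\delta>0$ with $\psi_j(x_0)\le-\delta$ for all $j$; (c) the optimal value $f^*$ of (2.2) is finite. Then, for $q\in\{1,\infty\}$,*

*(i) problems (3.1) and (3.2) have the same objective function;*

*(ii) if $\rho>\rho_0:=(f(x_0)-f^*)/\delta$, then problems (2.1), (2.2), (3.1) and (3.2) have the same optimal value and the same set of optimal solutions.*

*Proof.* Part (i). Restoring the empty subsum gives $c_j=\max\{\psi_j,-\gamma_j\}$. Since $\gamma_j\ge0$, it follows that $(c_j)_+=(\psi_j)_+$.

Part (ii). Let $x\in\mathcal X$ be infeasible for (2.2), and put

$$v:=\|(\psi(x))_+\|_q>0,\qquad z:=\frac{\delta x+vx_0}{\delta+v}\in\mathcal X.$$

Each $\psi_j$ is convex, being a maximum of convex functions. Since $\psi_j(x)\le v$ and $\psi_j(x_0)\le-\delta$, we get $\psi_j(z)\le0$. Thus $z$ is feasible, and

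$$(\delta+v)f^*\le(\delta+v)f(z)\le\delta f(x)+vf(x_0).$$

Rearranging gives $f^*\le f(x)+\rho_0v<f(x)+\rho v$.

So the objective of (3.2) exceeds $f^*$ at every infeasible point of $\mathcal X$. On the feasible set it equals $f$, whose infimum there is $f^*$. Hence (2.2) and (3.2) have the same optimal value and the same optimal solutions. Part (i) and Theorem 2.1(ii) extend this to (3.1) and (2.1). □

Theorem 3.1 contains [8, Theorems 3.1 and 3.2]. Those theorems assume the SCQ, a bounded feasible set, and gradient bounds that include $\|\nabla_xF(x,\xi^i)\|\le\kappa(\xi^i)$ on $\mathcal X$. If $D>0$ bounds the diameter of the feasible set, then $f(x_0)-f^*\le D\sum_ip_i\kappa(\xi^i)$. So (c) holds, and the penalties are exact for

$$\rho>\sum_{i=1}^Np_i\kappa(\xi^i)\,\delta^{-1}D,$$

which is the threshold stated there.

Taking $\delta$ from (2.4) gives an explicit parameter.

COROLLARY 3.1. *Suppose that Assumption 3.1 holds, $f^*$ is finite, and $x_0$ and $m$ are as in Theorem 2.1(iii). Then the conclusions of Theorem 3.1 hold whenever*

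$$\rho>\frac{f(x_0)-f^*}{\underline p\,(m-\underline y)}. \tag{3.3}$$

EXAMPLE 3.1. Let $N=2$, $p_1=p\in(0,\tfrac12]$, $\mathcal X=[-1,1]$, and

$$F(x,\xi)=x,\qquad Y_1=0,\quad Y_2=1,\qquad G(x,\xi^1)=x,\quad G(x,\xi^2)=1.$$

On $\mathcal X$ we have $c_1(x)=p(-x)_+$ and $c_2(x)=-px$. The feasible set is therefore $[0,1]$, and the only optimal solution is $0$.

The point $x_0=1$ satisfies the hypotheses of Theorem 2.1(iii) with $m-\underline y=1$, and $\psi_1(1)=\psi_2(1)=-p$. So the margin in (2.4) is attained.

The right side of (3.3) equals $1/p$. For $\rho=1/p$ and $q=\infty$, the objective of (3.1) is $x+(-x)_+$, which is minimized at every point of $[-1,0]$. Thus for the $L_\infty$-norm the threshold (3.3) cannot be lowered in general.

## REFERENCES

[1] D. DENTCHEVA AND A. RUSZCZYŃSKI, Optimization with stochastic dominance constraints, *SIAM J. Optim.*, 14 (2003), pp. 548–566.

[2] D. DENTCHEVA AND A. RUSZCZYŃSKI, Inverse cutting plane methods for optimization problems with second-order stochastic dominance constraints, *Optimization*, 59 (2010), pp. 323–338.

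[3] C. FÁBIÁN, G. MITRA AND D. ROMAN, Processing second-order stochastic dominance models using cutting-plane representations, *Math. Program.*, 130 (2011), pp. 33–57.

[4] W. KLEIN HANEVELD AND M. VAN DER VLERK, Integrated chance constraints: reduced forms and an algorithm, *Comput. Manag. Sci.*, 3 (2006), pp. 245–269.

[5] W. OGRYCZAK AND A. RUSZCZYŃSKI, Dual stochastic dominance and related mean-risk models, *SIAM J. Optim.*, 13 (2002), pp. 60–78.

[6] S. M. ROBINSON, An application of error bounds for convex programming in a linear space, *SIAM J. Control*, 13 (1975), pp. 271–273.

[7] G. RUDOLF AND A. RUSZCZYŃSKI, Optimization problems with second order stochastic dominance constraints: duality, compact formulations, and cut generation methods, *SIAM J. Optim.*, 19 (2008), pp. 1326–1343.

[8] H. SUN, H. XU, R. MESKARIAN AND Y. WANG, Exact penalization, level function method, and modified cutting-plane method for stochastic programs with second order stochastic dominance constraints, *SIAM J. Optim.*, 23 (2013), pp. 602–631.

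[9] W. I. ZANGWILL, Non-linear programming via penalty functions, *Management Sci.*, 13 (1967), pp. 344–358.
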